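# Closed-Form Thresholds and a Sharp Phase Transition in Remote Estimation of a Laplace Source with Limited Noisy Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes $T$ independent Laplace samples and may send at most $N$ of them over a power-limited additive noise channel, with the sign carried by a side channel. Gao, Akyol and Başar obtained the best symmetric thresholds for an affine code from a dynamic program. We allow nonlinear codes, shared randomness, and any noise law with positive minimum coding distortion, and we solve the resulting program up to an additive constant. Our schedule is given by a ratio of two binomial distribution functions. We first compare it with all strategies whose estimator outputs zero on silence, a class that covers every symmetric schedule. Its total loss is at most an absolute constant times the source variance, uniformly in $T$, $N$ and the channel. For $N\le T/4$ the same holds against all strategies. For the first class we also prove a phase transition in $N/T$, and find the exact limits of the excess cost and of the scaled number of unused transmissions in the critical window.

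## I. Introduction

A sensor with a finite battery has to choose which of its measurements to report. Imer and Başar [1] studied this choice for a noiseless link and a hard limit on the number of reports. Threshold rules were later proved optimal for noiseless links in [2], [3].

In [4], Gao, Akyol and Başar added channel noise. Their main theorem concerns a Laplace source, a matched Gamma noise and symmetric threshold schedules. It gives an affine code, based on the matching condition of [5], and thresholds defined by a dynamic program with about $TN$ states. Their computations suggested a phase transition, beyond which a larger budget is almost useless. The journal version [6] treats even log-concave sources and more schedules, but assumes piecewise affine codes. In both papers the hard-budget program is analyzed numerically.

Similar programs arise in sequential assignment [7] and in pricing with finite inventory [8]. Logarithmic gaps to relaxed benchmarks are known there [9], [10]. Wang and Wang [9] prove that a re-solving rule has bounded loss when the inventory ratio is fixed and noncritical and the revenue has a bounded third derivative. Their experiments indicate that the rule loses this property at the critical ratio. In the present problem the derivatives are unbounded, and we want a single bound for all budgets, including critical and very small ones.

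We first extend the theorem of [4] to general noise and nonlinear codes (Theorem 2). Call a strategy *centered* if its estimator outputs zero on silence. Our main results are as follows.

1. Explicit thresholds approximate the optimal centered thresholds, and their total cost is within an absolute constant of the centered optimum. That optimum has a closed form with the same accuracy (Theorem 3).
2. The constant-loss guarantee holds against all strategies if $N\le T/4$. At high enough signal-to-noise ratio (SNR) it holds for any fixed ratio $N/T<1$, with a constant depending on the ratio (Theorem 3).
3. For centered strategies, the transition has width of order $\sqrt T$ and an explicit profile (Theorem 4 and Corollary 1).

The schedule is a conditioned Bernoulli sequence. Such conditioning is known to be exactly optimal for relative entropy control costs [11], and [8] has a related closed form for exponential demand. Our cost is not of that type, and most of the work lies in bounding the difference uniformly. We also use the clipping recursion of [7] and verification by Bellman inequalities, as in [12], [13].

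Section II sets up the problem and Section III recalls the known solution. Section IV contains the results and proofs, Section V evaluates the formulas, and Section VI concludes.

## II. Problem Formulation

### A. System Model

The samples $X_1,\dots,X_T$ are independent with density $\frac\lambda2e^{-\lambda|x|}$. After seeing $X_t$, the sensor chooses $U_t\in\{0,1\}$, subject to $\sum_tU_t\le N$, where $1\le N\le T$.

If $U_t=0$, the decoder learns only that fact. If $U_t=1$, the encoder receives $X_t$ and chooses $Y_t\in\mathbb R$, and the decoder receives $Y_t+V_t$ and $\operatorname{sgn}X_t$. The noises $V_t$ are i.i.d. and independent of the source. For a given $P>0$ we require
$$\mathbb E[Y_t^2\mid U_t=1]\le P\quad\text{for every }t. \tag{1}$$

### B. Decision Strategies

The sensor, encoder and decoder may use any measurable functions of their own histories and of a shared independent random seed. The seed is not present in [4], and Remark 2 explains how to remove it.

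A strategy is *centered* if the estimate $\hat X_t$ is zero whenever $U_t=0$. This does not restrict the sensor or the encoder. If the schedule is even in $X_t$ for every history, then the conditional mean on silence is zero. Centered strategies therefore do at least as well as all strategies with symmetric schedules.

### C. Assumptions on the Parameters

We take $\lambda=1$. In general, thresholds are multiplied by $\lambda^{-1}$ and costs by $\lambda^{-2}$. The SNR is $\gamma=P/\operatorname{Var}V$, with $\gamma=0$ if the variance is infinite.

Let $Z$ be a unit exponential variable and $W$ the seed. Define
$$D(P')=\inf\big\{\mathbb E\big(Z-h(g(Z,W)+V,W)\big)^2:\ \mathbb E\,g(Z,W)^2\le P'\big\},\qquad m=D(P).$$
Our only assumption on the noise is $m>0$. It holds whenever the channel has finite capacity, and in particular for Gaussian and Gamma noise.

The function $D$ is convex and nonincreasing, and $D(0)=1$. Affine coding gives $D(P')\le(1+\gamma P'/P)^{-1}$.

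### D. Optimization Problem

The cost is $\mathbb E\sum_t(X_t-\hat X_t)^2$. Let $J_{\rm all}$ be its infimum over all strategies and $J_{\rm cen}$ its infimum over centered ones. The cost of a threshold schedule will mean its limiting cost with codes whose distortion tends to $m$.

## III. Prior Work

Suppose the sensor transmits when $|X|>\beta$, which has probability $p=e^{-\beta}$. The overshoot $|X|-\beta$ is then a unit exponential. If it is conveyed with distortion $m$, the slot costs
$$d(p)=2-p(\beta^2+2\beta+2-m),\qquad d(0)=2,\qquad d'(p)=m-\beta^2.$$
Put
$$H(M)=\mathbb E\min\{X^2,M\}=2-2(1+\sqrt M)e^{-\sqrt M},$$
so that $H'(M)=e^{-\sqrt M}$ and $H(\infty)=2$. For $c\ge0$ we have $\min_p\{d(p)+cp\}=H(m+c)$, attained at $\beta=\sqrt{m+c}$.

With $n$ slots and $j$ transmissions left, define $J(0,j)=0$, $J(n,0)=2n$, and
$$J(n,j)=\min_{0\le p\le1}\{d(p)+pJ(n-1,j-1)+(1-p)J(n-1,j)\}. \tag{2}$$
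By induction $J$ is nonincreasing in $j$. Hence
$$J(n,j)=J(n-1,j)+H(\beta^*(n,j)^2),\qquad \beta^*(n,j)^2=m+J(n-1,j-1)-J(n-1,j). \tag{3}$$

**Theorem 1** ([4], [6]). *For symmetric threshold schedules and the piecewise affine code, the optimal cost and thresholds are given by (3) with $m$ replaced by $1/(1+\gamma)$.*

**Remark 1.** The statement in [4] also asserts that the affine code is optimal for the matched Gamma noise. This fails for every shape parameter $k$.

Scale so that $P=1$ and $V\sim\Gamma(k,1)$. The affine code sends $Y=Z-1$ and estimates $(Y+V+1)/(1+k)$. Modify it by sending $Y=-v$ when $Z>v$, and estimating $v+1$ when $Y+V+1<0$. Nothing changes on $\{Z\le v\}$. On $\{Z>v\}$ the conditional power falls from $v^2+1$ to $v^2$. The conditional error was at least $(kv/(1+k))^2$, and it now tends to $1$ as $v\to\infty$. Thus $m<1/(1+\gamma)$.

## IV. Main Results

### A. Reduction to the Recursion

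By convexity there is $\mu\ge0$ with $D(P')+\mu P'\ge K:=m+\mu P$ for all $P'\ge0$. Taking $P'=0$ and $P'=P/2$ gives
$$m\le K\le\kappa:=\min\{1,\,4/(2+\gamma)\}.$$
Let $M_\gamma$ solve $M-H(M)=\kappa$, and put $p_\gamma=e^{-\sqrt{M_\gamma}}$. The left side of this equation is increasing and exceeds $1$ at $M=16/9$. Therefore
$$m<M_\gamma<16/9,\qquad p_\gamma>0.2635,\qquad p_\gamma\to1\ \text{ as }\gamma\to\infty.$$
Let $J_\gamma$ be the solution of (2) with $m$ replaced by $M_\gamma$.

**Theorem 2.** *If $m>0$, then $J_{\rm cen}=J(T,N)$, and the thresholds (3) are optimal among centered strategies. Moreover,*
$$J_{\rm all}\ge J_\gamma(T,N)-(M_\gamma-m)N. \tag{4}$$

*Proof.* Coding the overshoot over the thresholds (3) gives $J_{\rm cen}\le J(T,N)$.

For the lower bounds, consider one slot with estimate $a$ on silence. Let $c\ge0$ and $M=m+c$. We claim that
$$\mathbb E\big[(X-\hat X)^2+U\big(c+\mu(Y^2-P)\big)\big]\ge H(M)\quad\text{if }a=0\text{ or }M\ge M_\gamma. \tag{5}$$

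By symmetry assume $a\ge0$. On either half-line use the coordinate $z=|x|$, so that the estimate on silence is $\alpha=\pm a$. We may assume that the decoder $h$ for $z$ is nonnegative. Set
$$\phi(z)=\inf_y\{\mathbb E(z-h(y+V))^2+\mu y^2\}+M-K.$$
This half-line contributes at least $I(\alpha)/2$ to the left side of (5), where
$$I(\alpha)=\int_0^\infty\min\{(z-\alpha)^2,\phi(z)\}e^{-z}dz.$$
Let $G(\alpha)$ be the same integral with $\phi$ replaced by $M$. Since the density of $X$ is symmetric and unimodal,
$$G(a)+G(-a)=2\,\mathbb E\min\{(X-a)^2,M\}\ge2H(M). \tag{6}$$

Unless $\phi\equiv\infty$, the function $\phi(z)-z^2$ is an infimum of nonincreasing affine functions. In either case $\mathcal I=\{z\ge0:(z-\alpha)^2\le\phi(z)\}$ is an interval. Also,
$$\int_v^\infty\phi(z)e^{-z}dz\ge Me^{-v}\qquad(v\ge0). \tag{7}$$
To see this, restrict the infimum defining $\phi$ to finitely many inputs. The minimizing input and the decoder $h-v$ form a code for $Z$, so its distortion plus $\mu$ times its power is at least $K$. An infimum of continuous functions equals the infimum of a countable subfamily, and dominated convergence gives (7).

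By (7), $I(\alpha)\ge G(\alpha)$ whenever $\mathcal I$ is empty or contains $0$. This is the case for $\alpha\le0$, because $\phi(z)-(z-\alpha)^2$ is then nonincreasing. Thus (5) holds for $a=0$.

Now let $M\ge M_\gamma$ and $s=\sqrt{M-K}$. Then $\phi\ge s^2\ge H(M)$. If $a\le s$, then $0\in\mathcal I$ and (6) applies. If $a>s$, then $a-s\in\mathcal I$ on the positive half-line. With $w=e^{-(a-s)}$, we obtain from (7)
$$I(a)\ge(1-w)s^2+wG(s),\qquad I(-a)\ge G(-s)\ge(1-w)s^2+wG(-s).$$
Adding these and using (6) proves (5).

Return to $T$ slots, and condition on the seed and all past variables. At a state $(n,j)$ with $j\ge1$, apply (5) with $c=J(n-1,j-1)-J(n-1,j)$. When $j=0$ the slot costs at least $2$. Summing over slots and using (3) and (1) gives $J_{\rm cen}\ge J(T,N)$.

For an arbitrary strategy use $c=M_\gamma-m+J_\gamma(n-1,j-1)-J_\gamma(n-1,j)$ instead. Its cost plus $(M_\gamma-m)\mathbb E\sum_tU_t$ is then at least $J_\gamma(T,N)$, which gives (4). ∎

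**Remark 2.** Without the seed, all lower bounds remain valid, and the cost of our threshold schedules increases by at most $1$. Indeed, mixtures of two deterministic codes approach $m$. At the $i$th transmission, the encoder and decoder share $i$ fair signs, independent of all magnitudes and noises. They can use these to select the code, rounding the weight of the higher-power code down to a multiple of $2^{-i}$. This preserves (1) and costs at most $2^{-i}$. Hence the additive-constant guarantees below hold in the exact model of [4].

### B. A Closed-Form Solution

Put $p_*=e^{-\sqrt m}$, the minimizer of $d$, and $F_n(j)=\mathbb P(\operatorname{Bin}(n,p_*)\le j)$. Define
$$\pi(n,j)=p_*\frac{F_{n-1}(j-1)}{F_n(j)},\qquad \hat\beta(n,j)=\log\frac1{\pi(n,j)}=\sqrt m+\log\frac{F_n(j)}{F_{n-1}(j-1)}. \tag{8}$$
Our schedule transmits when $|X|>\hat\beta(n,j)$. Let $\hat J(n,j)$ be its cost. Its transmission pattern has the law $Q_{n,j}$ of $n$ independent Bernoulli$(p_*)$ variables conditioned on having at most $j$ ones.

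Write $\operatorname{kl}$ for binary relative entropy, and set
$$A(p)=2(1-p)\log(1/p),\qquad \rho=\min\{N/T,p_*\},\qquad L=-\log F_T(N).$$

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every channel with $m>0$ and all $1\le N\le T$.*

*(a) For all $n,j\ge1$,*
$$0\le\hat J(n,j)-J(n,j)\le C,\qquad 0\le\beta^*(n,j)^2-\hat\beta(n,j)^2\le C.$$

*(b) The centered optimum satisfies*
$$\big|J_{\rm cen}-Td(\rho)-A(\rho)\big[L-T\operatorname{kl}(\rho,p_*)\big]\big|\le C.$$

*(c) If $N\le(1-\eta)p_\gamma T$ with $0<\eta<1$, then*
$$0\le\hat J(T,N)-J_{\rm all}\le C+2/\eta.$$
*For $N\le T/4$ one may take $\eta=1/20$, whatever the channel.*

The proofs of (a) and (b) use only the recursion and the bounds $1/4\le p_*<1$. They therefore apply to $J_\gamma$ as well. In this subsection $C$ denotes absolute constants.

We begin with some calculus. The function $A(p)=p(1-p)d''(p)$ satisfies $0\le-A'(p)\le4(1-p)/p$. For $0<p\le q\le 1$,
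$$0\le A(p)-A(q)\le4(1-p)\log\frac qp,\qquad \int_p^q\log\frac qs\,ds\le\frac{(q-p)^2}q. \tag{9}$$
Define
$$B(p,q)=d(p)-d(q)-d'(q)(p-q)=\int_q^p\frac{(p-s)A(s)}{s(1-s)}\,ds.$$
The same integral with $A\equiv1$ equals $\operatorname{kl}(p,q)$. Put $\mathcal E_q(p)=B(p,q)-A(q)\operatorname{kl}(p,q)$. Then (9) gives
$$0\le\mathcal E_q(p)\le\frac{4(q-p)^3}{q^2}\quad(p\le q),\qquad 0\le-\mathcal E_q(p)\le2(p-q)\log^2\frac pq\quad(p\ge q). \tag{10}$$
The first bound uses $(s-p)/s\le(q-p)/q$. The second uses $(p-s)/(1-s)\le(p-q)/(1-q)$.

**Lemma 1.** *Let $\Delta(n,j)=\pi(n,j)-\pi(n,j-1)$. It vanishes for $j>n$. For $1\le j\le n$,*
$$\frac j{4n}\le\pi(n,j)\le q:=\min\Big\{\frac jn,p_*\Big\},\qquad 0\le\Delta(n,j)\le\frac1n. \tag{11}$$
*If $R_i$ counts the ones in the last $i$ positions, then every nonnegative monotone $f$ satisfies*
$$\mathbb E_{Q_{n,j}}f(R_i)\le2\,\mathbb Ef(\operatorname{Bin}(i,q)). \tag{12}$$

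*Proof.* For $j\ge n$ we have $\pi(n,j)=p_*$. By exchangeability, $n\pi(n,j)$ is the mean of $\operatorname{Bin}(n,p_*)$ conditioned to be at most $j$. This gives $\pi\le q$ and $\Delta\ge0$. The conditioned law dominates $\operatorname{Bin}(j,p_*)$ in likelihood ratio, so $n\pi\ge j/4$.

The probability that $j-R_n\ge l$ is $F_n(j-l)/F_n(j)$. This is nondecreasing in $j$ because $F_n$ is log-concave. Hence $j-n\pi(n,j)$ is nondecreasing, which gives $\Delta\le1/n$.

For (12) we use the fact that $\operatorname{Bin}(n,p)$ has a median between $\lfloor np\rfloor$ and $\lceil np\rceil$ [14]. If $j\ge np_*$, the conditioning event has probability at least $1/2$, and (12) follows.

Otherwise $q=j/n<p_*$. Then $R_n$ lies stochastically between $\operatorname{Bin}(n,q)$ conditioned to be at most $j$ and the same variable conditioned to be at least $j$. Both events have probability at least $1/2$. Given $R_n$, the pattern is uniform for every success probability, and $\mathbb E[f(R_i)\mid R_n]$ is monotone in $R_n$. This proves (12). ∎

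The next lemma shows that the schedule (8) nearly satisfies the optimality condition (3) for its own cost function.

**Lemma 2.** *For $n\ge0$ and $j\ge1$, let*
$$\delta(n,j)=m+\hat J(n,j-1)-\hat J(n,j)-\hat\beta(n+1,j)^2.$$
*Then $0\le\delta(n,j)\le\tau_j:=C_0\log(j+1)/j$ for an absolute constant $C_0$. Also $\beta^*(n+1,j)\ge\hat\beta(n+1,j)$.*

*Proof.* Let $\Lambda$ be logistic, with $\mathbb P(\Lambda>y)=1/(1+e^y)$. Then $X^2$ has the law of $\psi(\Lambda)$, where $\psi(y)=\log^2(1+e^y)$. At $y(p)=\log((1-p)/p)$ we have $\psi=\log^2p$ and $\psi'=A(p)$. Consequently $0\le\psi''\le4$.

For $n\ge1$ put $p_1=\pi(n,j-1)$ and $p_2=\pi(n,j)$. Let $\bar\Lambda$ be $\Lambda$ clipped to the interval $[y(p_2),y(p_1)]$. When $j=1$, the upper end is infinite and terms with coefficient $p_1$ are omitted. Integration and (8) give
$$\mathbb E\bar\Lambda=\log\frac{1-p_1}{p_2}=\log\frac{(1-p_*)F_n(j)}{p_*F_n(j-1)}=y(\pi(n+1,j)).$$
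By Jensen's inequality,
$$\omega(n,j):=\mathbb E\psi(\bar\Lambda)-\hat\beta(n+1,j)^2\ge0.$$
Bounding $\psi(\mathbb E\bar\Lambda)$ below by the tangent at $y(p_2)$, and using (9) and (11), gives
$$\omega(n,j)\le\int_{p_1}^{p_2}\frac{A(p)-A(p_2)}{1-p}\,dp\le\frac{4\Delta(n,j)^2}{p_2}\le\frac{16\Delta(n,j)}j. \tag{13}$$

Let $\Psi(u,v)=u-H(u)+H(v)$, which is nondecreasing in both arguments. With $\beta^*(n,0)=\infty$, equation (3) gives
$$\beta^*(n+1,j)^2=\Psi\big(\beta^*(n,j)^2,\beta^*(n,j-1)^2\big).$$
With $\hat\beta$ in place of $\beta^*$, the right side equals $\mathbb E\psi(\bar\Lambda)\ge\hat\beta(n+1,j)^2$. The two thresholds agree at $n=1$, so induction proves $\beta^*\ge\hat\beta$.

Next, we have
$$\mathbb E\psi(\bar\Lambda)=(1-p_2)\hat\beta(n,j)^2+p_1\hat\beta(n,j-1)^2+\int_{p_1}^{p_2}\log^2p\,dp$$
and
$$\hat J(n,j)=d(p_2)+p_2\hat J(n-1,j-1)+(1-p_2)\hat J(n-1,j).$$
Subtract the last equation from its version for $j-1$, and use $d'(p)=m-\log^2p$. The result is
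$$\delta(n,j)=\omega(n,j)+(1-p_2)\delta(n-1,j)+p_1\delta(n-1,j-1),\qquad\delta(0,j)=0. \tag{14}$$
In particular $\delta\ge0$. For $n\ge2$, exchangeability gives $\pi(n,j)=p_2\pi(n-1,j-1)+(1-p_2)\pi(n-1,j)$. The same subtraction yields
$$\Delta(n,j)=(1-p_2)\Delta(n-1,j)+p_1\Delta(n-1,j-1). \tag{15}$$

Both recursions are driven by one killed chain. From $(i,l)$ it moves to $(i-1,l)$ with probability $1-\pi(i,l)$, moves to $(i-1,l-1)$ with probability $\pi(i,l-1)$, and is otherwise killed. Start it at $(n,j)$, and let $w_i(l)$ be the probability that it reaches $(i,l)$. Only $l\ge1$ can occur. By (13)–(15),
$$\delta(n,j)\le16\sum_{i=1}^n\sum_l\frac{w_i(l)\Delta(i,l)}l,\qquad \sum_lw_i(l)\Delta(i,l)=\Delta(n,j)\le\frac1n. \tag{16}$$

If $j>n$, this gives $\delta=0$. Otherwise let $q=\min\{j/n,p_*\}$, so that $j/4\le nq\le j$. The weight $w_i(l)$ is at most the probability that our schedule has budget $l$ with $i$ slots left. That budget is at least $R_i$. By (12) and the Chernoff bound,
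$$\sum_{l\le iq/2}w_i(l)\le2e^{-iq/8}.$$
Since $\Delta(i,l)\le1/i$, the $i$th inner sum in the first part of (16) is at most
$$\min\Big\{\frac1n,\ \frac2{niq}+\frac{2e^{-iq/8}}i\Big\}.$$
The indices with $iq\le8\log(j+1)$ contribute at most $32\log(j+1)/j$. Every other index satisfies $i>1/q$ and contributes at most $10/(ji)$. Their total is at most $10(1+\log j)/j$. ∎

*Proof of Theorem 3.* (a) Clearly $J\le\hat J$. Define
$$\underline J(n,j)=\hat J(n,j)-\sum_{l=1}^j\tau_l^2-\sum_{i=1}^n\sigma_i,\qquad\sigma_i=C_2\Big(\frac{\log(i+1)}i\Big)^{3/2},$$
where $C_2$ is chosen below. Both series converge, and $\underline J\le J$ when $n=0$ or $j=0$. It suffices to show that $\underline J$ satisfies (2) with $\le$ in place of equality, since induction then gives $\underline J\le J$.

Write $\beta=\hat\beta(n,j)$, $p=e^{-\beta}$, $\delta=\delta(n-1,j)$ and $x=\delta+\tau_j^2$. Then $\hat J(n,j)-\hat J(n-1,j)=H(\beta^2)+p\delta$, so the required inequality is
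$$H(\beta^2)+p\delta-\sigma_n\le H(\beta^2+x).$$
For $u\ge0$ we have $H'(\beta^2+u)\ge p-p\min\{\sqrt u,u/(2\beta)\}$. It is therefore enough that
$$p\min\{x^{3/2},\,x^2/(4\beta)\}\le p\tau_j^2+\sigma_n. \tag{17}$$
By Lemma 2, $x\le C_1\tau_j$ with $C_1=1+\tau_1$. If $4\beta\ge C_1^2$, then (17) holds. Otherwise $j\ge np\ge ne^{-C_1^2/4}$. Since $\log(j+1)/j$ is decreasing, $x^{3/2}\le\sigma_n$ for a suitable absolute $C_2$, and (17) holds again.

This proves the cost bound. The threshold bounds follow from Lemma 2 and the identity
$$\beta^*(n,j)^2-\hat\beta(n,j)^2=\delta(n-1,j)+(\hat J-J)(n-1,j)-(\hat J-J)(n-1,j-1).$$

(b) By (a) it suffices to evaluate $\hat J(T,N)$. Let $Q=Q_{T,N}$, let $\pi_t$ be the transmission probability used in slot $t$, and let $P_q$ be the i.i.d. Bernoulli$(q)$ law. Put $\theta=y(\rho)-y(p_*)\ge0$. By the chain rule,
$$\sum_t\mathbb E\operatorname{kl}(\pi_t,\rho)=\operatorname{KL}(Q\|P_\rho)=L-T\operatorname{kl}(\rho,p_*)+\theta(\mathbb ER_T-T\rho).$$
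Expanding $d(\pi_t)$ around $\rho$ gives
$$\begin{aligned}\hat J(T,N)={}&Td(\rho)+A(\rho)[L-T\operatorname{kl}(\rho,p_*)]\\&+[d'(\rho)+A(\rho)\theta](\mathbb ER_T-T\rho)+\sum_t\mathbb E\,\mathcal E_\rho(\pi_t).\end{aligned} \tag{18}$$

The first term on the second line vanishes if $\rho=p_*$. Otherwise $T\rho=N$. The bracket in that term is a first-order Taylor remainder of $\psi$, so it lies in $[0,2\theta^2]$. The masses $b_i$ of $\operatorname{Bin}(T,p_*)$ satisfy $b_{i-1}/b_i\le e^{-\theta}$ for $i\le N$. Comparison with a geometric law gives
$$0\le\mathbb E(N-R_T)\le1/(e^\theta-1). \tag{19}$$
Thus the term has absolute value at most $4$.

For the last term, let $\chi(x)=|x|^3$ for $|x|\le1$ and $\chi(x)=2|x|^{3/2}-1$ otherwise. This function is convex, and (10) gives $|\mathcal E_\rho(p)|\le C\rho\,\chi(p/\rho-1)$.

With $i=T-t+1$, exchangeability gives $\pi_t=\mathbb E[R_i/i\mid U_1,\dots,U_{t-1}]$. Apply Jensen's inequality, and then apply (12) to the two monotone halves of $\chi$:
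$$\mathbb E\chi\Big(\frac{\pi_t}\rho-1\Big)\le2\,\mathbb E\chi\Big(\frac{\operatorname{Bin}(i,\rho)}{i\rho}-1\Big)\le C\min\{(i\rho)^{-3/4},(i\rho)^{-3/2}\}.$$
The last step uses the variance when $i\rho<1$, and the fourth central moment, which is at most $4(i\rho)^2$, otherwise. Hence
$$\sum_t\mathbb E|\mathcal E_\rho(\pi_t)|\le C\int_0^\infty\min\{x^{-3/4},x^{-3/2}\}\,dx\le C.$$

(c) Run the schedule (8) with $p_\gamma$ in place of $p_*$, and let $R_T$ be its number of transmissions. Its cost on the true channel is at least $J(T,N)$. Part (a), applied to $J_\gamma$, therefore gives
$$J_\gamma(T,N)+C\ge J(T,N)+(M_\gamma-m)\mathbb ER_T.$$
For this schedule $e^\theta\ge p_\gamma T/N\ge1/(1-\eta)$, so (19) gives $\mathbb E(N-R_T)\le1/\eta$. By (4), $J_{\rm all}\ge J(T,N)-C-2/\eta$. One more use of (a) completes the proof. ∎

### C. The Phase Transition

With $N=T$, the centered optimum is $TH(m)$. We now determine the extra cost caused by a smaller budget. Write
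$$A_*=A(p_*)=2\sqrt m\,(1-e^{-\sqrt m}),$$
and let $Q^{\rm opt}$ be the law of the transmission pattern under the thresholds $\beta^*$.

**Theorem 4.** *Let $m>0$, $1\le N\le T$ and $\varepsilon=|N/T-p_*|+T^{-1/2}$. There is a constant $C_m$, depending only on $m$, such that*
$$A_*L\le J_{\rm cen}-TH(m)\le\hat J(T,N)-TH(m)\le\Big(A_*+C_m\varepsilon\log\frac4\varepsilon\Big)L. \tag{20}$$
*Moreover, $A_*\operatorname{KL}(Q_{T,N}\|Q^{\rm opt})\le\hat J(T,N)-J_{\rm cen}$.*

*Proof.* Since $A$ is decreasing, $B(p,q)\ge A_*\operatorname{kl}(p,q)$ for $p,q\le p_*$. Also $d(p)-H(m)=B(p,p_*)$. All optimal transmission probabilities are at most $p_*$, so the chain rule gives
$$J_{\rm cen}-TH(m)\ge A_*\operatorname{KL}(Q^{\rm opt}\|P_{p_*})\ge A_*L.$$
The last inequality holds because $Q^{\rm opt}$ is supported on $\{R_T\le N\}$.

Next, let $p_t$ be the optimal transmission probability at the state reached by our schedule. Telescoping (2) gives
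$$\hat J(T,N)-J_{\rm cen}=\sum_t\mathbb E_QB(\pi_t,p_t),$$
where states with no budget contribute zero. This proves the relative entropy bound.

For the upper bound in (20), put $u_t=p_*-\pi_t\ge0$. By (10) and Pinsker's inequality,
$$\hat J(T,N)-TH(m)\le A_*L+64\sum_t\mathbb Eu_t^3,\qquad\sum_t\mathbb Eu_t^2\le L/2. \tag{21}$$
We claim that, for $0<\eta\le1$,
$$\sum_t\mathbb E[u_t^2;\,u_t>\eta]\le C_mL\min\{1,\varepsilon/\eta\}. \tag{22}$$
Integrating (22) over $\eta$ bounds $\sum_t\mathbb Eu_t^3$ and proves (20).

Let $Q^\eta$ be the probability law proportional to $e^{-\eta(R_T-N)_+}P_{p_*}$. Changing one coordinate changes this weight by a factor of at most $e^\eta$. Its conditional transmission probabilities $q_t$ therefore satisfy $|q_t-p_*|\le\eta/4$. On $\{u_t>\eta\}$, Pinsker's inequality gives $\operatorname{kl}(\pi_t,q_t)\ge u_t^2$. With $F=F_T(N)$, the left side of (22) is thus at most
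$$\operatorname{KL}(Q\|Q^\eta)=\log\Big(1+\frac1F\sum_{i\ge1}e^{-\eta i}b_{N+i}\Big). \tag{23}$$

The ratio $b_{i+1}/b_i=(T-i)p_*/((i+1)(1-p_*))$ is decreasing in $i$. If $|i-N|\le1+1/\varepsilon$, then $|i/T-p_*|\le2\varepsilon$. Hence there are $\varepsilon_0$ and $C_3$, depending only on $m$, such that for $\varepsilon\le\varepsilon_0$ these ratios lie in $[e^{-C_3\varepsilon},e^{C_3\varepsilon}]$.

Each of $F$ and $1-F$ then contains $\lceil1/\varepsilon\rceil$ masses comparable to $b_{N+1}$. Since $L\ge1-F$,
$$b_{N+1}\le C_m\varepsilon\min\{F,1-F\}\le2C_m\varepsilon FL.$$
If also $\eta\ge2C_3\varepsilon$, the sum in (23) is at most $2b_{N+1}/\eta$. Together with the second bound in (21), this gives (22). If $\varepsilon>\varepsilon_0$ or $\eta<2C_3\varepsilon$, then (22) follows from (21) alone. ∎

**Corollary 1.** *Fix a channel with $m>0$ and let $T\to\infty$. Let $\Phi$ be the standard normal distribution function, and let $\sigma^2=p_*(1-p_*)$.*

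*(i) If $N/T$ stays in a compact subset of $(0,p_*)$, then*
$$J_{\rm cen}=Td(N/T)+\tfrac12A(N/T)\log T+O(1).$$
*The same formula holds for $J_{\rm all}$ on compact subsets of $(0,p_\gamma)$.*

*(ii) If $(N-p_*T)/(\sigma\sqrt T)\to z\in\mathbb R$, then*
$$J_{\rm cen}-TH(m)\to-A_*\log\Phi(z),\qquad\hat J(T,N)-J_{\rm cen}\to0.$$
*Under the thresholds $\beta^*$, the number of unused transmissions divided by $\sigma\sqrt T$ converges in law to $z-\xi$ conditioned on $\xi\le z$, where $\xi$ is standard normal.*

*(iii) If $N/T$ stays in a compact subset of $(p_*,1)$, then*
$$J_{\rm cen}-TH(m)=\Theta\big(T^{-1/2}e^{-T\operatorname{kl}(N/T,\,p_*)}\big).$$

*Proof.* In (i), $F_T(N)$ is comparable to $b_N$ because the masses decay geometrically. In (iii) the same is true of $1-F_T(N)$, and hence of $L$. Stirling's formula gives $b_N=\Theta(T^{-1/2}e^{-T\operatorname{kl}(N/T,p_*)})$. Now apply Theorem 3 for (i) and Theorem 4 for (iii).

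In (ii), the central limit theorem gives $L\to-\log\Phi(z)$, and $\varepsilon\to0$. Theorem 4 gives the two cost limits. It also shows that the total variation distance between $Q^{\rm opt}$ and $Q_{T,N}$ tends to zero. Under $Q_{T,N}$, the last assertion follows from the central limit theorem. ∎

**Remark 3.** Theorem 3(a), (b), Theorem 4 and the centered statements of Corollary 1 depend only on the recursion (2). They therefore also describe the affine systems of Theorem 1, with $m=1/(1+\gamma)$. In the original units the transition is at $N=Te^{-\lambda\sqrt m}$; the expression $Te^{-\lambda m}$ in [4] lacks the square root. By (20), the plateau seen in [4] is approximate: the extra cost is positive for every $N<T$.

## V. Numerical Results

The table evaluates our formulas for the three affine systems considered in [4], with $\lambda=1$. Its last column is the limiting extra cost, summed over the whole horizon, at the critical budget $N=\lfloor p_*T\rfloor$.

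| $\gamma$ | Critical ratio $p_*$ | Error per slot $H(m)$ | $A_*$ | $A_*\log2$ |
|---|---|---|---|---|
| 0.1 | 0.385 | 0.494 | 1.172 | 0.812 |
| 1 | 0.493 | 0.317 | 0.717 | 0.497 |
| 10 | 0.740 | 0.075 | 0.157 | 0.109 |

At $\gamma=1$, for example, cutting the budget from $T$ to $p_*T$ adds only about $0.5$ to the total error over a long horizon. We have not optimized the constant in Theorem 3, and the value supplied by the proof is too large to certify accuracy at short horizons.

## VI. Conclusions

For a Laplace source and any additive noise with $m>0$, the thresholds (8) solve the hard-budget problem up to an absolute additive constant. This holds among centered strategies for every budget, and among all strategies for $N\le T/4$, with a wider range at high SNR. For centered strategies we have also determined the location, width and profile of the phase transition.

We do not claim that centered strategies are optimal when $N/T\ge p_\gamma$, a range that contains the critical ratio. Deciding this for a given noise law, and computing $m$ for Gamma noise, are left open.
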